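# The Cost of Learning Deterministic Multitape Automata without Structural Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Takada showed that multitape automata and equal matrix grammars can be learned like regular sets when the order of reading the tapes is known. We determine how much this structural information saves. For every k ≥ 2 and ε > 0, deterministic k-tape automata cannot be learned from membership and equivalence queries in time O(N^{k−1−ε}), where N bounds the number of states and the length of counterexamples. This is unconditional when the hypotheses are k-tape automata, deterministic or not. It holds for all polynomial-time evaluable hypotheses if some pseudorandom function family has polynomial-size branching programs.

The bound already applies to automata whose heads move in lockstep after an unknown initial shift. For these, trying every shift takes time N^{k+O(1)}, so exhaustive search is optimal up to an additive constant in the exponent. All deterministic k-tape automata are learnable in time N^{3k+O(1)}. Under the same cryptographic assumption, learning t-even equal matrix grammars of order K with deterministic control takes time N^{Θ(K)} when t is not given. When t is given, time N^{O(1)} suffices.

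## 1 Introduction

The multitape automata of Rabin and Scott [11] and the equal matrix grammars of Siromoney [12] process several strings under one finite control. Takada [13] observed that learning them reduces to learning regular sets as soon as the learner can tell how the strings are interleaved. He supplied this information by markers in the examples, or by a known vector t of speeds. Without it, an example of length N has about N^k possible positions of the heads. It is natural to ask whether queries allow a learner to locate the heads more quickly than by trying these positions.

In this paper we show that they do not. The best exponent in the time for learning deterministic k-tape automata, with automata as hypotheses, lies between k − 1 and 3k + O(1). Hence no such learner runs in time f(k)N^{o(k)}, whatever the function f. If the only missing information is the initial displacement of each head, the best exponent is k + O(1). Under a standard cryptographic assumption, the lower bound holds for every polynomial-time evaluable representation of hypotheses. A lower bound linear in the order then also holds for Takada's t-even grammars when t is withheld.

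Query learning of two-tape automata was studied by Yokomori [14] and, for a unary second tape, by Melideo and Varricchio [7]. The closest work on an unknown reading order concerns ordered binary decision diagrams, which may be regarded as automata with one letter on each tape. Gavaldà and Guijarro [4] learn them when the order is given and exhibit obstacles to finding an optimal order. Nakamura [8] learns those of width two without the order. These results give no lower bound for a fixed number of tapes.

Our main tool is the construction in Section 3, which hides the displacements from both examples and membership queries. It is combined with known ideas. Repeating an input so that a finite automaton can run a branching program is due to Pitt and Warmuth [10] and was used by Kearns and Valiant [6]. Making membership queries uninformative is the approach of Angluin and Kharitonov [2]. The adversary in Section 4 is of the kind used by Hellerstein et al. [5]. The upper bounds use standard methods [1, 3], and we include them to show how nearly the lower bounds are attained.

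## 2 Preliminaries

Let Σ = {0,1}, and let \$ be an end marker. Logarithms are to base 2. We multiply k-tuples of strings over Σ ∪ {\$} componentwise, and λ denotes the empty tuple. The *length* of a tuple is the sum of the lengths of its components. A tuple of length one is called a *letter*. For w = (w₁, …, w_k) we write w\$ = (w₁\$, …, w_k\$).

A *k-tape automaton* M is a finite directed graph with initial and final states whose edges are labelled by letters or by λ. It *accepts* a tuple w over Σ if w\$ labels a path from an initial state to a final state. The set of accepted tuples is denoted T(M). Automata whose edges carry arbitrary tuples, as in [13], are brought into this form by subdividing edges. M is *deterministic* if it has one initial state, it has no λ-edge, and the edges leaving any state carry distinct letters of a single tape.

**Definition** Let d = (d₁, …, d_k) be a vector of nonnegative integers. The *d-order* of w is the following factorization of w\$ into letters. First take d₁ letters from tape 1, then d₂ letters from tape 2, and so on. After that, take one letter from each of the tapes 1, …, k in turn, repeatedly. An exhausted tape is always skipped. A deterministic k-tape automaton with n states is *shifted even* if there is d ∈ {0, …, n}^k such that it reads every accepted tuple in d-order.

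A *learner* is a probabilistic algorithm which is given an upper bound n on the size of the target. The size of an automaton is its number of states. A *membership query* asks whether the target accepts a given input. An *equivalence query* proposes a hypothesis, and the teacher answers "yes" or returns an input on which the hypothesis is wrong. The learner *succeeds* when it receives "yes". It must succeed with probability at least 2/3 for every target and every teacher.

Let N be the maximum of n and the lengths of the counterexamples received so far. A learner has *exponent* α ≥ 0 if at every moment it has made O(N^α) steps. The learner and the constant factor may depend on k, but a term O(1) in an exponent always denotes an absolute constant.

Unless otherwise stated, hypotheses are k-tape automata, possibly nondeterministic, and writing one takes at least one step per state. We speak of *arbitrary hypotheses* when any representation is allowed that can be evaluated in time polynomial in its length and the length of the input.

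We use the theorem of Angluin [1] that a regular set is learnable with these queries, and with deterministic finite automata (DFAs) as hypotheses. The time is polynomial in the size of the alphabet, the number of states of the minimal DFA, and the length of the longest counterexample.

A *branching program* on x₁, …, x_h is an acyclic graph with a source node. Each inner node tests one variable and has an outgoing edge for each value. Each sink is labelled 0 or 1.

## 3 Representation Theorem

This section associates with each branching program a set of tuples and a family of shifted even automata. On any fixed input, almost every member of the family agrees with the set.

Let k ≥ 2, let m ≥ 2 be a power of two, and let 1 ≤ s ≤ m. Put

h = k(1 + log m),  D = hm + s,  R = D + hm + 1.

Then 2^h = 2^k m^k and R ≤ 3hm. We regard a string of length Rh as R *rows*, numbered 0, …, R − 1, each with one cell in each of the *columns* 1, …, h. The cell in row ρ and column f is *live* if

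fm ≤ ρ ≤ fm + D.

**Definition** For x ∈ Σ^h, let u_x be the string which has x_f in every live cell of column f and 0 in every other cell. The k-tuple w_x = (u_x, …, u_x) is called a *codeword*. For a branching program B on h variables with at most s nodes, let

I_B = { w_x | B(x) = 1 }.

Every row of u_x numbered from hm to D + m equals x. A codeword has length kRh ≤ 3kh²m.

A *shift* is a vector θ ∈ {0, …, m − 1}^k. Given θ, we say that row ρ of tape i belongs to *round* ρ − θ_i. For each column f we define two intervals of rounds:

In_f = { (f−1)m + 1, …, fm },  Out_f = { D + (f−1)m + 1, …, D + fm }.

These 2h intervals are pairwise disjoint. Since 0 ≤ θ_i < m, we have the following two facts.

- **(a)** Every live cell of column f belongs to a round τ with min In_f ≤ τ ≤ max Out_f.
- **(b)** If max In_f ≤ τ ≤ min Out_f, then round τ contains a live cell of column f on every tape.

**Definition** The automaton M_{θ,B} accepts a tuple if and only if all its components have length Rh and the following tests are passed.

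1. Every cell that is not live holds 0.
2. For every column and every round, the live cells of that column in that round hold the same bit.
3. For every f, the live cells of column f in the rounds of In_f all hold the same bit, and so do those in the rounds of Out_f.
4. Start at the source of B and scan the cells of tape 1 in rounds hm + 1, …, D. Whenever the current node tests x_f and the scanned cell is in column f, follow the edge given by that cell. This process ends at a sink labelled 1.

**Lemma 3.1** *M_{θ,B} can be realized as a shifted even automaton with at most 36ksh²m states.*

*Proof.* The automaton reads its input in (θ₁h, …, θ_k h)-order and counts the letters read. The count determines the next tape, row and column, and whether a bit or an end marker is due. The rows in the initial part contain no live cells. After them the rounds are read in increasing order, and the cells of one column in one round are read consecutively.

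Test 1 needs only the count. Test 2 needs one register with values "empty", 0 and 1. Test 3 needs one more such register, because the 2h intervals are disjoint. Test 4 needs the current node of B. There are therefore at most 9s(k(Rh + 1) + 1) ≤ 36ksh²m states. The count alone takes more than mh values, so each θ_i h is at most the number of states. □

**Lemma 3.2** *For every θ, the automaton M_{θ,B} accepts w_x if and only if B(x) = 1.*

*Proof.* A codeword passes tests 1–3. In each of the s rounds of test 4, the row on tape 1 equals x. Each of these rounds therefore advances the computation of B on x by at least one edge, unless a sink has been reached. That computation has fewer than s edges. □

**Lemma 3.3** *A tuple w which is not a codeword is accepted by M_{θ,B} for at most m shifts θ.*

*Proof.* Say that column f of tape i *changes at* ρ if its cells in rows ρ and ρ + 1 are both live and hold different bits. This notion depends only on w.

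Suppose that M_{θ,B} accepts w. By (a), (b) and tests 2 and 3, for each f there is a bit-valued function y_f on the rounds from min In_f to max Out_f with these properties:

- y_f is constant on In_f and constant on Out_f;
- a live cell of column f in row ρ of tape i holds y_f(ρ − θ_i).

If every y_f were constant, then by test 1 the tuple w would be a codeword. So some y_f is not constant.

When y_f is constant, column f changes on no tape. When it is not, let τ be the least round with y_f(τ) ≠ y_f(τ + 1). By the first property, max In_f ≤ τ and τ + 1 ≤ min Out_f. By (b), rounds τ and τ + 1 contain live cells of column f on every tape. Hence column f changes on every tape, and its first change on tape i is at τ + θ_i.

Now let f be the first column that changes on tape 1, and let ρ_i be the position of its first change on tape i. These numbers are determined by w, and we have shown that

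θ_i − θ₁ = ρ_i − ρ₁  (i = 2, …, k).

Thus w and θ₁ determine θ. □

Lemmas 3.1–3.3 together give the representation theorem.

**Theorem 3.4** *Each M_{θ,B} is a shifted even k-tape automaton with at most 36ksh²m states, and T(M_{θ,B}) agrees with I_B on all codewords. If θ is uniformly random, then for every fixed tuple w,*

Pr[ T(M_{θ,B}) *and* I_B *disagree on* w ] ≤ m^{1−k}.

**Example** To keep the picture small, take h = 3, m = 2, s = 1 and x = abc. The string u_x is shown below, with its rows drawn vertically.

```
row        0 1 2 3 4 5 6 7 8 9 10 11 12 13
column 1   0 0 a a a a a a a a  0  0  0  0
column 2   0 0 0 0 b b b b b b  b  b  0  0
column 3   0 0 0 0 0 0 c c c c  c  c  c  c
```

Let k = 2. Complement a from row 6 onwards on tape 1, and from row 7 onwards on tape 2. The result passes tests 1–3 for θ = (0,1) and for no other shift. Near the ends of a column, the heads do not all see live cells together. Test 3 prevents these places from revealing the shift one tape at a time. Because the ends are staggered, a single register suffices for it.

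## 4 Lower Bound for Learning Multitape Automata

Here no assumption is needed. We take s = 1 and let B be the program which accepts everything. We write M_θ for M_{θ,B} and I for the set of all codewords. Each M_θ is small, but I itself has no small automaton.

**Lemma 4.1** *If a k-tape automaton H has fewer than m^k states, then T(H) and I disagree on a tuple of length at most 2kRh.*

*Proof.* We may assume that H accepts every codeword. For each x choose an accepting path for w_x. Cut it at a point where exactly the rows 0, …, hm of tape 1 have been read. Record the state at the cut and the set of tapes whose end markers have been read. There are fewer than 2^k m^k = 2^h possible records, so two distinct strings x and x′ have the same record.

Join the first part of the path for x to the second part of the path for x′. On a tape whose marker has been read, the new path spells u_x\$. On any other tape it spells a prefix of u_x, then a suffix of u_{x′}, then \$. So it accepts a tuple of length at most 2kRh. On tape 1 this tuple has x in row hm and x′ in row hm + 1, so it is not a codeword. □

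**Lemma 4.2** *Let n = 36kh²m. For every learner and every Q there are a shift θ and a teacher for M_θ with the following property. With probability at least 1 − Qm^{1−k}, the learner on input n does not succeed in its first Q steps, and all counterexamples received in those steps have length at most n.*

*Proof.* We may assume Q < m^{k−1}. Then every hypothesis H written in the first Q steps has fewer than m^k states. For each such H fix a tuple w_H as in Lemma 4.1. Its length is at most n.

In the *ideal run*, membership queries are answered according to I, and each hypothesis H is answered by w_H. The teacher for M_θ answers membership queries correctly. It answers H by w_H whenever w_H is defined and is a counterexample for M_θ, and otherwise gives any correct answer.

Fix the random choices of the learner. The first Q steps of the ideal run involve at most Q tuples as membership queries or counterexamples, and these do not depend on θ. By Theorem 3.4, with probability at least 1 − Qm^{1−k} over θ, the sets T(M_θ) and I agree on all of them. In that event the first Q steps of the actual run are those of the ideal run, in which the learner does not succeed. Averaging over the random choices of the learner gives one θ with the stated property. □

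**Theorem 4.3** *For every k ≥ 2, no learner for shifted even k-tape automata, with k-tape automata as hypotheses, has exponent less than k − 1. The same therefore holds for the class of all deterministic k-tape automata.*

*Proof.* Suppose that a learner has always made at most CN^α steps, where α < k − 1. Apply Lemma 4.2 with Q = ⌊Cn^α⌋ + 1. In the event described there we have N = n throughout, so the learner stops without success. For fixed k we have n = O(m log² m), and hence Qm^{1−k} tends to 0 as m grows. The probability of success then falls below 2/3, a contradiction. □

Note that the learner may be told the whole construction except θ. The proof counts only queries and states of hypotheses, so unlimited computation between queries does not help.

## 5 Learning with Arbitrary Hypotheses

We next remove the restriction on hypotheses by letting B compute a pseudorandom function.

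**Assumption P** There are a polynomial p and, for each ℓ, a distribution on functions F : Σ^ℓ → Σ such that:

- each F has a branching program with at most p(ℓ) nodes;
- for every probabilistic polynomial-time oracle algorithm, the difference between its acceptance probabilities with oracle F and with a uniformly random function tends to 0 as ℓ grows.

Every pseudorandom function family in NC¹ satisfies this assumption. Naor and Reingold [9] construct such families from the decisional Diffie–Hellman assumption and from the hardness of factoring.

**Definition** A hypothesis is *good* for M_{θ,B} if it is correct on at least two thirds of the codewords. In a *codeword run*, membership queries are answered according to M_{θ,B}, and each hypothesis that is not good is answered by the first codeword on which it errs. The run ends when a good hypothesis is proposed.

**Lemma 5.1** *Suppose Assumption P. Fix k ≥ 2 and rationals 0 < δ ≤ 1 and 0 < γ < k − 1, and put s = ⌊m^δ⌋. Let A be a probabilistic query algorithm with input m and arbitrary hypotheses. For infinitely many m there are θ and B such that, in the codeword run, A proposes a good hypothesis within m^γ steps with probability less than 2/3.*

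*Proof.* Suppose instead that the probability is at least 2/3 for all large m and all θ and B. We construct a distinguisher, assuming without loss of generality that p(ℓ) ≥ ℓ.

Given ℓ and an oracle O, let m be the least power of two with ⌊m^δ⌋ ≥ p(ℓ). Then m is polynomial in ℓ, and h ≤ ℓ for large ℓ. Compute the whole table of

g(x) = O(x0^{ℓ−h})  (x ∈ Σ^h).

It has (2m)^k entries. Run A for m^γ steps. Answer a membership query positively if and only if it is a codeword w_x with g(x) = 1. Evaluate each hypothesis on all codewords. If it agrees with g on at least two thirds of them, accept. Otherwise return the first codeword on which it disagrees. Reject if the simulation ends without acceptance. All this takes time polynomial in ℓ.

Let O = F. Then g has a branching program B with at most s nodes. For the analysis, choose θ uniformly. The simulation does not depend on θ and makes at most m^γ membership queries. By Theorem 3.4, it coincides with the codeword run for M_{θ,B} except with probability at most m^{γ+1−k}. So the distinguisher accepts with probability at least 2/3 − o(1).

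Let O be uniformly random, and fix the random choices of A. Each hypothesis is determined by the preceding answers, and each answer is a bit or a codeword. Over all tables g, at most (2^h + 3)^{m^γ} hypotheses can therefore be proposed. By Hoeffding's inequality, a fixed hypothesis agrees with g on at least two thirds of the codewords with probability at most exp(−2^h/18). The distinguisher thus accepts with probability at most

(2^h + 3)^{m^γ} exp(−2^h/18).

This tends to 0, because 2^h ≥ m^k and h = O(log m). We have contradicted Assumption P. □

**Theorem 5.2** *Under Assumption P, for every k ≥ 2, no learner for shifted even k-tape automata has exponent less than k − 1, even with arbitrary hypotheses.*

*Proof.* Suppose that a learner has exponent α < k − 1. Choose δ and γ as in Lemma 5.1 with (1 + δ)α < γ. Give the learner the bound

n = 36ksh²m = m^{1+δ+o(1)}.

Codewords are shorter than n. Hence, for large m, a codeword run lasts O(n^α) < m^γ steps. Its answers are those of a correct teacher, and the learner cannot succeed without proposing a good hypothesis. So it proposes one with probability at least 2/3 for all θ and B, contrary to Lemma 5.1. □

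Lemma 5.1 shows that the difficulty does not come from exact identification. Reaching accuracy 2/3 under the uniform distribution on codewords is subject to the same bound.

## 6 Learning Methods

We now give upper bounds. The first method guesses the structural information and then applies the reduction of [13].

**Proposition 6.1** *Shifted even k-tape automata are learnable with exponent O(1) if d is given, and with exponent k + O(1) otherwise.*

*Proof.* Fix d ∈ {0, …, n}^k, and regard the d-order of a tuple as a word over the 3k letters. The set W_d of these words has a DFA with O(n) states. It records the position in the initial part, the tape whose turn is next, and the set of exhausted tapes. If the target M reads in d-order, then the d-orders of its accepted tuples form the intersection of W_d with the language of M viewed as a DFA. This regular set has a DFA with O(n²) states.

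Run Angluin's algorithm for this set. A membership query outside W_d is answered negatively, and one inside W_d is passed on as a tuple. A conjectured DFA is intersected with W_d and proposed as a k-tape automaton. The d-order of a counterexample is a counterexample to the conjectured DFA. This takes time O(N^c) for an absolute constant c.

If d is not given, try all (n + 1)^k vectors, abandoning a trial when it exceeds this time bound. □

For general deterministic automata we take all prefixes of positive examples as candidates for states, in the manner of distributional learning [3]. Let M be the target and put Z = { w\$ | w ∈ T(M) }. Membership in Z is decided by at most one query. The *residual* of a tuple p is p⁻¹Z = { v | pv ∈ Z }. We call it *essential* if p labels an initial part of the path by which M accepts some tuple.

**Lemma 6.2** *There are at most 2^k n essential residuals.*

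*Proof.* Let p label such an initial part, ending in state q. By determinism, any path from the initial state with label pv begins with this part. Hence pv ∈ Z if and only if v labels a path from q to a final state and pv has the form w\$. The residual thus depends only on q and on the set of tapes on which p contains \$. □

**Proposition 6.3** *Deterministic k-tape automata are learnable with exponent 3k + O(1).*

*Proof.* The learner keeps finite sets P and V of tuples, both initially {λ}. Let P′ consist of P and all pa with p ∈ P and a a letter. For p, p′ ∈ P′ write p ∼ p′ if

pv ∈ Z ⇔ p′v ∈ Z for all v ∈ V.

The hypothesis H has the classes of ∼ as states. It has an edge labelled a from [p] to [pa] for every p ∈ P and every letter a. Its initial state is [λ], and [p] is final if p ∈ Z.

Suppose that a counterexample w lies in T(M). The learner adds to P all componentwise prefixes of w\$, of which there are at most (N + 2)^k. Let a₁, …, a_r be the letters along the accepting path of M. If each (a₁⋯a_j)⁻¹Z had already been the residual of some p_j ∈ P, we would have p₀ ∼ λ, p_{j−1}a_j ∼ p_j for 1 ≤ j ≤ r, and p_r ∈ Z. Then H would have accepted w. So P now represents a new essential residual. By Lemma 6.2 this case occurs at most 2^k n times, and |P′| = O(N^{k+1}).

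Suppose that w does not lie in T(M). The learner finds an accepting path of H for w by searching the pairs consisting of a state and a prefix of w\$. Let the j-th edge lead from [p_{j−1}] to [p_{j−1}a_j], where p_{j−1} ∈ P and 1 ≤ j ≤ r. Put

p′₀ = λ,  p′_j = p_{j−1}a_j,  v_j = a_{j+1}⋯a_r.

Then p′₀v₀ ∉ Z and p′_r v_r ∈ Z. For j < r we have p′_j ∼ p_j and p_j v_j = p′_{j+1}v_{j+1}. So for some j < r, exactly one of p′_j v_j and p_j v_j lies in Z. The learner finds this j by queries and adds v_j to V, which splits a class. Classes never merge, so this case occurs O(N^{k+1}) times.

There are O(N^{k+1}) hypotheses in all. Both P′ and V have O(N^{k+1}) elements, each of length O(N). Building a hypothesis and treating its counterexample therefore take time O(N^{2k+O(1)}). □

Combining the upper bounds with Theorems 4.3 and 5.2, we obtain the main result.

**Theorem 6.4** *For every k ≥ 2, the infimum of the exponents of learners with k-tape automata as hypotheses lies*

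1. *between k − 1 and k + O(1) for shifted even k-tape automata;*
2. *between k − 1 and 3k + O(1) for deterministic k-tape automata.*

*Under Assumption P, the same bounds hold for arbitrary hypotheses.*

We do not determine the coefficient of k in the second case.

## 7 Application to Learning t-Even Equal Matrix Grammars

Finally, we return to the grammars of [13], whose words contain no separators. We describe them by their control automata, as in [13, Theorem 5.2].

**Definition** Let t = (t₁, …, t_K) be a vector of positive integers. A *t-even grammar of order K* is a partial DFA over the alphabet Δ_t = Σ^{t₁} × ⋯ × Σ^{t_K}. For each word that the DFA accepts, multiply its symbols componentwise and concatenate the K resulting strings. The strings so obtained form the generated language. The *size* of the grammar is the number of states plus the total length of the transition labels.

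A transition labelled (v₁, …, v_K) corresponds to a matrix rule [A₁ → v₁B₁, …, A_K → v_K B_K].

**Proposition 7.1** *With such grammars as hypotheses, t-even grammars of order K are learnable with exponent O(1) if t is given, and with exponent K + O(1) otherwise.*

*Proof.* Given t, a string comes from at most one word over Δ_t, and this word is found from the length of the string. Run Angluin's algorithm over a subalphabet Δ ⊆ Δ_t, initially empty. A counterexample which uses a symbol outside Δ must be positive, so that symbol labels a transition of the target. Add it to Δ and start again. There are at most n restarts, and each run takes time O(N^c) for an absolute constant c.

If the target has a transition, then every t_i is at most n. If it has none, any t describes it. So when t is not given it suffices to try all t ∈ {1, …, n}^K. A trial is abandoned when it exceeds its time bound or meets a counterexample that cannot be parsed. □

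For the lower bound we turn the shift into a vector of speeds. Let K ≥ 5 and k = ⌊(K − 1)/2⌋, so that k ≥ 2 and K − 2k is 1 or 2. With the notation of Section 3, put r = Rh and z = 0^h. For a k-tuple w with components of length Rh, let φ(w) be obtained from

z^{K−2k} w₁ z^m w₂ z^m ⋯ w_k z^m

by repeating every bit r times. The map φ is injective and does not depend on θ or B.

**Lemma 7.2** *For all θ and B there is a vector t such that φ(T(M_{θ,B})) is generated by a t-even grammar of order K and size O(sr²).*

*Proof.* Let the i-th *main component* consist of the rows θ_i, …, θ_i + R − 1 of w_i z^m, with every bit repeated r times. It has length r², and we give it speed r.

The rest of φ(w) consists of k + 1 nonempty gaps. Their numbers of rows are

K − 2k + θ₁,  m − θ₁ + θ₂,  …,  m − θ_{k−1} + θ_k,  m − θ_k.

If K − 2k = 2, make the first row a gap of its own. There are now K components. A gap of j rows has length jhr, and we give it speed jh. The gaps contain no live cells.

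The control automaton accepts only words of exactly r symbols. Consider symbol number τh + f, where 0 ≤ τ < R and 1 ≤ f ≤ h. It must consist of zeros on every gap. On the i-th main component it must consist of r copies of one bit, which is the cell of tape i in round τ and column f. The automaton applies tests 1–4 to these bits, treating the cells of the appended rows as not live. It therefore generates exactly φ(T(M_{θ,B})).

A state records the number of symbols read, the register for test 3, and a node of B. This gives at most 3s(r + 1) states. By tests 1 and 2, the next symbol is determined by a single bit, so each state has at most two outgoing transitions. Each label has length kr + (km + K − 2k)h = O(r). □

**Theorem 7.3** *Under Assumption P, for every K ≥ 5, no learner for t-even grammars of order K which is not given t has exponent less than K/4 − 1, even with arbitrary hypotheses.*

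*Proof.* Suppose that a learner has exponent α < K/4 − 1. Since k ≥ (K − 2)/2, we have 2α < k − 1. Choose δ and γ as in Lemma 5.1 with (2 + δ)α < γ.

We convert the learner into a query algorithm for tuples. A membership query of the form φ(w) is passed on as w, and any other is answered negatively. A hypothesis H is replaced by the hypothesis which accepts w when φ(w) is defined and H accepts φ(w). A codeword w returned by the teacher is handed back as φ(w).

By Lemma 7.2, a codeword run gives the learner correct answers about a t-even grammar of size O(sr²) = m^{2+δ+o(1)}. The counterexamples have length O(r²). For large m the converted algorithm therefore proposes a good hypothesis within m^γ steps of the learner, with probability at least 2/3, for all θ and B. The conversions take time polynomial in m and add no queries. The distinguisher in the proof of Lemma 5.1 can thus perform them while running the learner for m^γ steps, and both probability estimates there are unchanged. This contradicts Assumption P. □

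Thus, under Assumption P, the best exponent for t-even grammars of order K is Θ(K) when t is unknown, whereas it is bounded by an absolute constant when t is known.
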